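# Constraint Dissolving without a Penalty Threshold: Global Exactness and the Fundamental Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint dissolving approaches replace the minimization of $f$ over a manifold $\mathcal M\subset\mathbb R^n$ by the unconstrained minimization of $f(\mathcal A(x))+\beta P(x)$. The known general equivalence holds near $\mathcal M$, and only when $\beta$ exceeds a threshold that depends on $f$. We determine when both restrictions can be removed. For a compact connected manifold, a pair $(\mathcal A,P)$ with coercive $P$ that is second-order exact on the whole space, for every $f$ and every $\beta>0$, exists if and only if the fundamental group of $\mathcal M$ is finite. In that case $n+3$ variables suffice. The reformulation has globally Lipschitz gradient and Hessian for smooth $f$, and it preserves approximate second-order stationarity up to a constant independent of $f$. A version with periodic variables covers every homogeneous space of a compact connected Lie group. Without coercivity, a Lipschitz smooth exact pair still forces the fundamental group to be virtually abelian. For Stiefel manifolds we give an exact pair in closed form.

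## 1 Introduction

### 1.1 Problem formulation

We study the problem
$$\min_{y\in\mathbb R^n} f(y)\quad\text{s.t.}\quad y\in\mathcal M:=\{y\in\mathbb R^n: c(y)=0\}\tag{OCP}$$
under the following assumption.

**Assumption 1 (Blanket assumption).** $\mathcal M$ is a compact connected $C^\infty$ embedded submanifold of $\mathbb R^n$, of positive dimension and without boundary.

### 1.2 Existing approaches

The constraint dissolving approach of Xiao, Liu and Toh [2], which grew out of [3], minimizes
$$f(\mathcal A(x))+\tfrac{\beta}{2}\|c(x)\|^2,\tag{CDF}$$
where $\mathcal A:\mathbb R^n\to\mathbb R^n$ fixes $\mathcal M$ pointwise and does not depend on $f$. For large $\beta$, OCP and CDF share their first- and second-order stationary points near $\mathcal M$. Xiao, Hu, Liu and Toh [1] weaken the constraint qualification and implement the approach in the package CDOpt. They single out the choice of $\beta$ as a practical difficulty, and estimate a local threshold by sampling. Extensions treat nonsmooth objectives [4], generalized orthogonality constraints [5, 6] and geometric constraints [7]. To our knowledge, all published exactness theorems for such functions need a threshold that depends on $f$.

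Trivializations [8] need no parameter. They minimize $f\circ\mathcal A$ for a surjection $\mathcal A:\mathbb R^N\to\mathcal M$. Open mappings preserve local minimizers, and submersions preserve stationary points of every order [9]. However, $f\circ\mathcal A$ is not coercive, and $\mathcal A$ may degenerate at infinity. One remedy is to move the center of the parametrization during the run [8, 10], which requires modifying the solver. Wiedmann et al. [11] construct submersive parametrizations of unitary groups, but their convergence theorem allows the iterates to diverge.

This leaves the following question.

> *For which manifolds is there one unconstrained reformulation, fixed in advance, that is exact on the whole space for every objective function and every penalty parameter?*

### 1.3 Contributions

We consider all functions of the form
$$h(x):=f(\mathcal A(x))+\beta P(x),\qquad x\in\mathbb R^N,\tag{UDF}$$
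where $\mathcal A$ and $P\ge0$ are independent of $f$. This class contains CDF and all trivializations.

- **A complete answer for coercive penalties.** A universally exact pair $(\mathcal A,P)$ with coercive $P$ exists if and only if $\pi_1(\mathcal M)$ is finite. Theorem 1 also characterizes existence when some variables are periodic.
- **A reduction that loses only a constant.** When the pair exists, it can be built with three additional variables. For small $\varepsilon$, every $(\varepsilon,\sqrt\varepsilon)$-second-order stationary point of $h$, wherever it lies, then maps to a $(C^2\varepsilon,C\sqrt\varepsilon)$-second-order stationary point of OCP. The constant $C$ does not depend on $f$.
- **Obstructions.** When $\pi_1(\mathcal M)$ is finite, neither CDF nor a Lipschitz smooth trivialization is universally exact (Proposition 1). On any $\mathcal M$, a Lipschitz smooth universally exact pair requires a virtually abelian fundamental group (Theorem 2).
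- **A closed formula for Stiefel manifolds.** Two Householder reflections per column and a hinge penalty suffice (Theorem 3).

The topological input to the general construction is a theorem of Walsh [12] on monotone mappings.

### 1.4 Organization

Section 2 fixes the terminology. Section 3 proves the general results. Section 4 treats the Stiefel manifold, and Section 5 concludes.

## 2 Notations, definitions, and constants

### 2.1 Notations

We write $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, so that $\mathbb T^0$ is a point. Submanifolds and covering spaces carry their induced Riemannian metrics, and $\mathcal T_y$ is the tangent space of $\mathcal M$ at $y$. When $\mathcal A$ takes values in $\mathcal M$, the chain rule reads
$$\begin{aligned}\nabla(f\circ\mathcal A)&=D\mathcal A^\top\operatorname{grad}f,\\ \nabla^2(f\circ\mathcal A)[e,e]&=\operatorname{hess}f[D\mathcal Ae,D\mathcal Ae]+\langle\operatorname{grad}f,D^2\mathcal A[e,e]\rangle .\end{aligned}\tag{1}$$

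### 2.2 Definitions

**Definition 1.** For a $C^2$ function $F$ on a Riemannian manifold, let
$$\mu(F,x):=\max\left\{\|\operatorname{grad}F(x)\|^{1/2},\ -\lambda_{\min}(\operatorname{hess}F(x))\right\}.$$
The point $x$ is *second-order stationary* if $\mu(F,x)=0$, and *$(\varepsilon,\sqrt\varepsilon)$-second-order stationary* if $\mu(F,x)\le\sqrt\varepsilon$.

For the objective $f$, this measure is always taken on $\mathcal M$, and $S_f\subset\mathcal M$ denotes its zero set. When a submersion into $\mathcal M$ is given, $\mu^{\rm fib}(F,x)$ is the measure of the restriction of $F$ to the fiber through $x$.

**Definition 2.** A *pair* consists of $C^2$ mappings $\mathcal A:\mathbb R^N\to\mathbb R^n$ and $P:\mathbb R^N\to[0,\infty)$.

1. The pair is *universally exact* if, for all $f\in C_c^\infty(\mathbb R^n)$ and $\beta>0$, every sequence with $h(x_i)$ bounded and $\mu(h,x_i)\to0$ satisfies $P(x_i)\to0$ and $\operatorname{dist}(\mathcal A(x_i),S_f)\to0$.
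2. It is *$k$-coercive* if $\mathcal A$ and $P$ descend to $\mathbb T^k\times\mathbb R^{N-k}$ and $P$ has compact sublevel sets there. For $k=0$ we say *coercive*.
3. It is *Lipschitz smooth* if $D\mathcal A$ and $D^2\mathcal A$ are bounded.

Sequences are used to exclude spurious solutions at infinity. By compactness, a $k$-coercive pair is universally exact precisely when every second-order stationary point $x$ of every such $h$ satisfies $P(x)=0$ and $\mathcal A(x)\in S_f$.

**Definition 3.** $\mathcal M$ satisfies *condition* $(\mathrm T_k)$ if some continuous mapping $\mathbb T^k\to\mathcal M$ induces a homomorphism whose image has finite index in $\pi_1(\mathcal M)$. In particular, $(\mathrm T_0)$ means that $\pi_1(\mathcal M)$ is finite.

### 2.3 Constants

The letter $C$ denotes a positive constant that may change from line to line. It may depend on $\mathcal M$, on $\beta$ and on the pair or its construction. It never depends on $f$ or on the point considered.

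Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Fix $r>0$ so small that $\mathcal N:=\{y:\operatorname{dist}(y,\mathcal M)<2r\}$ is a tubular neighborhood, and every open ball of radius at most $r$ centered on $\mathcal M$ meets $\mathcal M$ in a connected set. Then $\Pi:\mathcal N\to\mathcal M$ is a smooth submersion whose fibers are the normal discs. We set $\rho:=r/20$.

## 3 Theoretical Properties

### 3.1 Theoretical properties of $\mathcal A$

We first derive necessary conditions.

**Lemma 1.** *If $(\mathcal A,P)$ is universally exact, then $\mathcal A(\mathbb R^N)\subset\mathcal M$ and $\inf P=0$.*

*Proof.* Take $\beta=1$, $f\in C_c^\infty(\mathbb R^n)$ and $x_0\in\mathbb R^N$. For $0<\varepsilon\le1$, let $x_\varepsilon$ minimize $h(x)+\varepsilon\sqrt{1+\|x-x_0\|^2}$. The gradient and Hessian of the square root have norm at most one. Hence $\mu(h,x_\varepsilon)\le\sqrt\varepsilon$, and also $h(x_\varepsilon)\le h(x_0)$. Universal exactness gives $P(x_\varepsilon)\to0$ and $\operatorname{dist}(\mathcal A(x_\varepsilon),\mathcal M)\to0$.

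If $\mathcal A(x_0)\notin\mathcal M$, choose $f$ with support disjoint from $\mathcal M$ and with $h(x_0)<0$. Then every $\mathcal A(x_\varepsilon)$ lies in this compact support, a contradiction. ∎

**Proposition 1.** *Let $(\mathcal A,P)$ be universally exact.*

1. *If $N=n$, then $\mathcal A$ does not fix $\mathcal M$ pointwise.*
2. *If the pair is Lipschitz smooth and $P\equiv0$, then the universal cover $\widetilde{\mathcal M}$ is contractible. In particular, $\pi_1(\mathcal M)$ is infinite.*

*Proof.* A closed manifold of positive dimension has nonzero top homology modulo 2, so it is not contractible. It is therefore not a retract of $\mathbb R^n$, and part 1 follows from Lemma 1.

For part 2, suppose that $D\mathcal A(x_i)^\top e_i\to0$ for unit vectors $e_i\in\mathcal T_{\mathcal A(x_i)}$. We may assume $\mathcal A(x_i)\to y_*$ and $e_i\to e$. Let $f(y)=-\langle e,y-y_*\rangle^2$ near $\mathcal M$. By (1), $\mu(h,x_i)\to0$, whereas $y_*\notin S_f$. This is impossible, so $D\mathcal A$ has a uniformly bounded right inverse on the tangent spaces.

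Horizontal lifts of smooth paths therefore exist for all time. By Ehresmann's argument, the lift $\mathbb R^N\to\widetilde{\mathcal M}$ of $\mathcal A$ is a fiber bundle. We finish with an argument of Serre [13]. Over any field, let $i$ and $j$ be the top degrees of nonzero homology of the base and the fiber. The term $E^2_{i,j}$ of the spectral sequence survives, so $i=j=0$. Thus $\widetilde{\mathcal M}$ is acyclic and simply connected, hence contractible. ∎

The next lemma lets us use distance functions on covering spaces as test objectives.

**Lemma 2.** *Let $\widehat{\mathcal M}$ be a connected covering space of $\mathcal M$, with distance $d$, and put $F_y:=\sqrt{1+d(\cdot,y)^2}$. For any $y,y'\in\widehat{\mathcal M}$, there is a smooth function $F\ge F_y$ near $y'$ such that*
$$F(y')=F_y(y'),\qquad\|\operatorname{grad}F(y')\|=\frac{d(y',y)}{F_y(y')},\qquad\|\operatorname{hess}F(y')\|\le C.$$
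*Near $y'$, the function $F$ is the pullback of some $f\in C_c^\infty(\mathbb R^n)$.*

*Proof.* Let $r_0$ be half the injectivity radius of $\mathcal M$. If $d(y',y)\le r_0$, take $F=F_y$. Otherwise choose $y''$ at distance $r_0$ from $y'$ on a minimizing geodesic to $y$, and replace $d(\cdot,y)$ by $d(\cdot,y'')+d(y'',y)$ in the formula for $F_y$. Compactness of $\mathcal M$ gives the Hessian bound. The last assertion holds because a covering is a local diffeomorphism. ∎

**Proposition 2.** *If a $k$-coercive universally exact pair exists, then $(\mathrm T_k)$ holds.*

*Proof.* Regard $\mathcal A$ as a mapping $\mathbb T^k\times\mathbb R^{N-k}\to\mathcal M$. Let $\widehat{\mathcal M}$ be the cover associated with the image of its induced homomorphism, and let $\widehat{\mathcal A}$ be its lift.

For $y\in\widehat{\mathcal M}$, the function $F_y\circ\widehat{\mathcal A}+P$ has a minimizer $x$. Apply Lemma 2 with $y'=\widehat{\mathcal A}(x)$. Then $x$ is a local minimizer of $f\circ\mathcal A+P$, so $P(x)=0$ and $\operatorname{grad}F(y')=0$. The latter means $y'=y$. Hence $\widehat{\mathcal M}$ is the image of the compact set $\{P=0\}$, and the cover is finite. ∎

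### 3.2 Construction of the penalty term

In this subsection we assume $(\mathrm T_k)$. On each fiber of $\mathcal A$, the function $h$ equals $\beta P$ plus a constant. We therefore seek a penalty whose restriction to every fiber has no second-order stationary point with positive value. This requirement involves neither $f$ nor $\beta$.

Let $Y:=\mathbb T^k\times\mathbb R^3$, with points $\xi=(\theta,w)$ and flat distance $\|\xi-\xi'\|$. Let $Y_1:=\{\|w\|\le1\}$.

**Lemma 3.** *There is a continuous $\chi:Y_1\to\mathcal M$ such that, for every connected open $O\subset\mathcal M$, each component of $\chi^{-1}(O)$ is mapped onto $O$.*

*Proof.* Walsh [12] proves the following. A mapping from a compact connected PL manifold of dimension at least three to a compact connected polyhedron is homotopic to a surjection with connected fibers, provided that it is surjective on fundamental groups.

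By $(\mathrm T_k)$, some finite cover $\widehat{\mathcal M}$ admits a mapping $\mathbb T^k\times S^3\to\widehat{\mathcal M}$ that is surjective on fundamental groups. Replace it by a surjection with connected fibers. Precompose with the mapping $Y_1\to\mathbb T^k\times S^3$ that collapses the boundary of the 3-ball to a point.

Both mappings are closed surjections with connected fibers, so preimages of connected sets are connected. Each component of the preimage of $O$ in $\widehat{\mathcal M}$ covers $O$. Composing with the covering gives $\chi$. ∎

Extend $\chi$ to $Y$ by $\chi(\theta,w)=\chi(\theta,w/\|w\|)$ for $\|w\|\ge1$. We now discretize $\mathcal M$ and $Y_1$.

**A net in $\mathcal M$.** Consider the compact set of pairs $(y,b)$ with
$$b\in\mathcal M,\qquad\|y-b\|=r,\qquad y-b\in\mathcal T_{\Pi(y)}.\tag{2}$$
For such a pair, $y-b$ is not normal to $\mathcal M$ at $b$, since otherwise $\Pi(y)=b$ and $y-b=0$. Thus points of $\mathcal M$ arbitrarily near $b$ are closer to $y$ than $b$ is. By compactness, there are a finite set $\mathcal B\subset\mathcal M$ and $\kappa\in(0,r^2/2)$ such that each pair in (2) admits $b'\in\mathcal B$ with
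$$\|b'-b\|<\rho,\qquad\|y-b'\|^2<r^2-\kappa.\tag{3}$$
Enlarge $\mathcal B$ so that every point of $\mathcal M$ is at distance less than $\rho$ from it.

**A grid in $Y_1$.** Choose $\delta\in(0,1/10)$ such that $\|\xi-\xi'\|\le2\delta$ implies $\|\chi(\xi)-\chi(\xi')\|<\rho$. Choose a finite set $\mathcal G$ in the interior of $Y_1$ such that the open balls of radius $\delta/2$ about its points cover $Y_1$.

For each $b\in\mathcal B$, form a graph with vertex set $\{a\in\mathcal G:\|\chi(a)-b\|<3\rho\}$, joining vertices at distance at most $\delta$. Call $a$ a *root* if $\|\chi(a)-b\|<\rho$. Call $(a,b)$ *admissible* if $a$ is a vertex connected to a root, and let $\ell(a,b)$ be its graph distance to the set of roots. For $a\in\mathcal G$ and $b\in\mathcal B$, we have
$$\|\chi(a)-b\|<2\rho\quad\Longrightarrow\quad(a,b)\text{ is admissible}.\tag{4}$$
Indeed, Lemma 3 gives a path in $Y_1$ from $a$ to $\chi^{-1}(b)$ along which $\|\chi-b\|<2\rho$. The grid points at distance less than $\delta/2$ from this path are vertices. They span a connected subgraph containing $a$ and a root.

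**The defining functions.** Choose $\tau>0$ with $\tau(1+\max\ell)<\kappa$. Choose a smooth function $q$ on $[0,\infty)$ with
$$q(0)=0,\qquad q(\delta^2)<\tau,\qquad q'>0\text{ on }[0,4\delta^2),\qquad q=2r^2\text{ on }[4\delta^2,\infty).$$
For each admissible pair, define a smooth function on $Y\times\mathbb R^n$ by
$$u_{a,b}(\xi,y):=\|y-b\|^2+q(\|\xi-a\|^2)+\tau\ell(a,b)-r^2.$$
Enumerate these functions as $u_1,\dots,u_J$, and put $u:=\min_ju_j$.

If $u_{a,b}\le r^2/2$, then $\|\xi-a\|<2\delta$ and $\|y-b\|<2r$. Hence $\{u\le r^2/2\}$ is a compact subset of $Y\times\mathcal N$. In the rest of this subsection, fibers are those of the submersion
$$\mathcal A_0:Y\times\mathcal N\to\mathcal M,\qquad\mathcal A_0(\xi,y):=\Pi(y).$$

**Lemma 4.** *Wherever $u_j=u=0$, the gradient of $u_j$ along the fiber is nonzero.*

*Proof.* Suppose that $u_{a,b}=u=0$ at $(\xi,y)$ and that this gradient vanishes. Since $\|\xi-a\|<2\delta$, differentiation in $\xi$ gives $\xi=a$. Differentiation along the normal disc gives $y-b\in\mathcal T_{\Pi(y)}$.

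If $\ell(a,b)>0$, choose a neighbor $a'$ with $\ell(a',b)=\ell(a,b)-1$. Then
$$u_{a',b}(a,y)=q(\|a-a'\|^2)-\tau<0.$$
If $\ell(a,b)=0$, then (2) holds, and we take $b'$ from (3). Since $a$ is a root for $b$, the pair $(a,b')$ is admissible by (4). Moreover,
$$u_{a,b'}(a,y)<-\kappa+\tau\ell(a,b')<0.$$
Both cases contradict $u=0$. ∎

We smooth the minimum by a harmonic sum:
$$\omega:=\begin{cases}\left(\sum_{j=1}^J1/u_j\right)^{-1},&u>0,\\0,&u\le0,\end{cases}\qquad\qquad P_0:=\omega^3.$$
Where $u>0$, we have $u/J\le\omega\le u$.

**Lemma 5.** *The function $P_0$ is $C^2$ with locally Lipschitz Hessian. For sufficiently small $\eta>0$, the following inequalities hold on $\{\omega\le2\eta\}$:*
$$\|\nabla P_0\|\le CP_0^{2/3},\qquad\|\nabla^2P_0\|\le CP_0^{1/3},\qquad P_0^{1/3}\le C\mu^{\rm fib}(P_0,\cdot).\tag{5}$$

*Proof.* Where $u>0$, put $t_j:=\omega/u_j\in(0,1]$. Then
$$\nabla\omega=\sum_jt_j^2\nabla u_j,\qquad\nabla t_j=\omega^{-1}\left(t_j\nabla\omega-t_j^2\nabla u_j\right).$$
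Repeated differentiation gives $\|D^i\omega\|\le C\omega^{1-i}$ and $\|D^iP_0\|\le C\omega^{3-i}$ for $i\le3$, on bounded subsets of $\{u>0\}$. Locally, $\omega$ is at most a constant times the distance to $\{u\le0\}$. So $P_0$ is $C^2$, and its gradient and Hessian vanish on that set. Its third derivative is locally bounded off that set, so the Hessian is locally Lipschitz.

For the last inequality, take all derivatives along the fiber. Where $u>0$,
$$\nabla^2P_0=12\omega\,\nabla\omega\nabla\omega^\top-6\omega\sum_jt_j^3\,\nabla u_j\nabla u_j^\top+3\omega^2\sum_jt_j^2\,\nabla^2u_j .$$
Choose $j$ with $u_j=u$, so that $t_j\ge1/J$. By Lemma 4 and compactness, $\|\nabla u_j\|\ge1/C$ when $\eta$ is small. For the unit vector $e$ along $\nabla u_j$, it follows that
$$\nabla^2P_0[e,e]\le12\omega\|\nabla\omega\|^2-\omega/C_1+C_1\omega^2$$
with a fixed constant $C_1$. If $12\|\nabla\omega\|^2\le1/(2C_1)$, the right side is at most $-\omega/(4C_1)$ for small $\eta$. Otherwise $\|\nabla P_0\|=3\omega^2\|\nabla\omega\|\ge\omega^2/C$. In either case, $\mu^{\rm fib}(P_0,\cdot)\ge\omega/C$. ∎

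To obtain an unconstrained problem, we must identify the region on which (5) holds.

**Lemma 6.** *For sufficiently small $\eta>0$, there is a diffeomorphism*
$$\Psi:\mathbb T^k\times\{v\in\mathbb R^{n+3}:\|v\|\le2\}\to\{\omega\le2\eta\}$$
*such that $\omega(\Psi(\theta,v))=\eta\|v\|$ for $1\le\|v\|\le2$.*

*Proof.* Choose a smooth $\tilde\chi:Y\to\mathbb R^n$ with $\|\tilde\chi-\chi\|<\rho$ that is constant along rays in $w$ for $\|w\|\ge1$. Use the coordinates $(\theta,w,z)$, where $z=y-\tilde\chi(\xi)$. In these coordinates, consider the vector fields $E_1=w\cdot\partial_w$ and $E_2=z\cdot\partial_z$.

First, $u<0$ whenever $\|w\|\le1$ and $\|z\|\le r/2$. To see this, take $a\in\mathcal G$ within $\delta/2$ of $\xi$, and take $b\in\mathcal B$ with $\|\chi(a)-b\|<\rho$. Then $\ell(a,b)=0$ and
$$u_{a,b}\le(r/2+3\rho)^2+\tau-r^2<0 .$$

Now suppose that $u_{a,b}=u=0$, and write $a=(\theta_a,w_a)$. Then $\|\xi-a\|<2\delta$, so $\|\tilde\chi(\xi)-b\|<5\rho=r/4$. If $\|w\|\le1$, then $\|z\|>r/2$, and
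$$E_2u_{a,b}=2\langle z,\,z+\tilde\chi(\xi)-b\rangle>0 .$$
If $\|w\|\ge1$, then $E_1\tilde\chi=0$ and $\|w_a\|<\|w\|$, so
$$E_1u_{a,b}=2q'(\|\xi-a\|^2)\langle w,w-w_a\rangle>0 .$$

Thus, at each point of $\{u=0\}$, some combination of $E_1$ and $E_2$ with positive coefficients strictly increases all the $u_j$ that vanish there. This property persists nearby and is preserved by convex combinations. A partition of unity gives a smooth field $V=\alpha_1E_1+\alpha_2E_2$, with $\alpha_1,\alpha_2>0$, such that $Vu_j>0$ wherever $u_j=u=0$. We take $\alpha_1=\alpha_2=1$ near $\{w=0,z=0\}$ and outside a compact set.

By compactness, there is $\eta_1>0$ such that $Vu_j\ge1/C$ wherever $u\ge0$ and $u_j\le\eta_1$. The remaining indices satisfy $t_j\le\omega/\eta_1$. For small $\eta$, we obtain
$$V\omega=\sum_jt_j^2\,Vu_j\ge\frac1{CJ^2}-C\frac{\omega^2}{\eta_1^2}>0\qquad\text{on }\{0<\omega\le2\eta\}.$$

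The field $V$ is complete. Along each nonconstant trajectory, $\|(w,z)\|$ increases from $0$ to $\infty$. Matching the flow of $E_1+E_2$ with that of $V$ therefore gives a diffeomorphism of $\mathbb T^k\times\mathbb R^{n+3}$. It is the identity near $\mathbb T^k\times\{0\}$ and sends rays to trajectories.

Along each trajectory, $\omega$ is initially zero and eventually exceeds $2\eta$. By the last inequality, it takes each value in $(0,2\eta]$ exactly once, with positive derivative. A smooth increasing reparametrization of the rays, equal to the identity near zero, now gives $\Psi$. ∎

### 3.3 Relationships between OCP and UDF

**Theorem 1.** *A $k$-coercive universally exact pair exists if and only if $\mathcal M$ satisfies $(\mathrm T_k)$. In particular, a coercive universally exact pair exists if and only if $\pi_1(\mathcal M)$ is finite.*

*Under $(\mathrm T_k)$, the pair can be chosen with $N=n+k+3$ and with the following properties, where $Z:=\{P=0\}$.*

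1. *$\mathcal A$ is smooth with bounded derivatives of every order, $\nabla P$ and $\nabla^2P$ are globally Lipschitz, and $\mathcal A(\mathbb R^N)=\mathcal A(Z)=\mathcal M$.*
2. *For every $\beta>0$, there is $C_\beta$ such that, for all $f\in C^2(\mathcal M)$ and all $x\in\mathbb R^N$ with $\mu(h,x)\le1/C_\beta$,*
$$P(x)^{1/3}+\mu(f,\mathcal A(x))\le C_\beta\,\mu(h,x).\tag{6}$$
3. *For such $f$ and $\beta$, a point $x$ is second-order stationary for $h$ if and only if $x\in Z$ and $\mathcal A(x)$ is second-order stationary for OCP. The same equivalence holds for local minimizers and for global minimizers, even when $f:\mathcal M\to\mathbb R$ is arbitrary.*

*Proof.* Necessity is Proposition 2. Assume $(\mathrm T_k)$, fix $\eta$ as in Lemmas 5 and 6, and set
$$\mathcal A_1:=\mathcal A_0\circ\Psi,\qquad P_1:=P_0\circ\Psi.$$
Then $\mathcal A_1$ is a submersion on a compact set. By the chain rule, (5) holds for $P_1$ and the fibers of $\mathcal A_1$, with a different constant. By compactness, unit-speed geodesics of these fibers have Euclidean acceleration at most $C$.

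Choose a smooth $\sigma:[0,\infty)\to[0,2)$ with
$$\sigma(t)=t\text{ on }[0,3/2],\qquad 0<\sigma'\le1\text{ on }[0,2),\qquad\sigma'=0\text{ on }[2,\infty).$$
Choose a smooth $p$ on $[1,\infty)$ with $p'>0$, such that $p(t)=\eta^3t^3$ on $[1,3/2]$ and $p(t)=t^2$ for large $t$. For $x=(\theta,v)$, define
$$\Sigma(x):=\Big(\theta,\ \frac{\sigma(\|v\|)}{\|v\|}v\Big),\qquad\mathcal A:=\mathcal A_1\circ\Sigma,\qquad P(x):=\begin{cases}P_1(x),&\|v\|\le3/2,\\p(\|v\|),&\|v\|\ge1.\end{cases}$$
Here $\Sigma$ is the identity near $v=0$, and the two formulas for $P$ agree on their overlap. Viewed on $\mathbb R^{n+k+3}$, this pair is $k$-coercive.

*Part 1.* For large $\|v\|$, the mapping $\mathcal A$ depends only on $(\theta,v/\|v\|)$, and $P=\|v\|^2$. Together with Lemma 5, this gives the stated regularity.

The restriction of $\mathcal A_0$ to $\{u\le0\}$ is an open mapping. This is clear where $u<0$. Where $u_j=u=0$, it holds because $(\mathcal A_0,u_j)$ is a submersion by Lemma 4. Hence $\mathcal A|_Z$ is open. Its image is nonempty, open and compact, so it equals $\mathcal M$.

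*Part 2.* Put $\varepsilon:=\mu(h,x)$, and suppose that $\varepsilon\le1$. We distinguish three regions.

(a) Suppose that $\|v\|\le3/2$. Along a geodesic of the fiber through $x$, the function $h$ equals $\beta P$ plus a constant. The bound on acceleration gives $\mu^{\rm fib}(P,x)\le C\varepsilon$. By (5),
$$P(x)^{1/3}\le C\varepsilon,\qquad\|\nabla P(x)\|\le C\varepsilon^2,\qquad\|\nabla^2P(x)\|\le C\varepsilon .$$
Thus $\mu(f\circ\mathcal A,x)\le C\varepsilon$. In this region $D\mathcal A$ has a uniformly bounded right inverse. So (1) gives first $\|\operatorname{grad}f\|\le C\varepsilon^2$, and then $\operatorname{hess}f\succeq-C\varepsilon I$, at $\mathcal A(x)$. This proves (6).

(b) Suppose that $\|v\|\ge2$. The radial derivative of $h$ equals $\beta p'(\|v\|)\ge1/C$, so $\varepsilon\ge1/C$.

(c) Suppose that $3/2<\|v\|<2$. We show that $\varepsilon$ cannot be small here either, even though $\sigma'$ has no positive lower bound.

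Let $\gamma$ be a unit-speed geodesic of a fiber of $\mathcal A_1$, with $\gamma(0)=\Sigma(x)$. Near time zero, let $\tilde\gamma=\Sigma^{-1}\circ\gamma$. Denote the norms of the $v$-components of $\gamma$ and $\tilde\gamma$ by $R$ and $t$, so that $R=\sigma(t)$. The two curves have the same components $\theta$ and $v/\|v\|$. Hence, at time zero,
$$\|\tilde\gamma'\|\le C(1+|t'|),\qquad\|\tilde\gamma''\|\le C(1+|t'|+|t''|).$$
Since $h\circ\tilde\gamma=\beta p(t)+\text{const}$, we have $\beta p'(t)|t'|\le C\varepsilon(1+|t'|)$. For small $\varepsilon$, this gives $|R'|\le|t'|\le C\varepsilon$.

This holds for every $\gamma$, and $P_1\circ\gamma=\eta^3R^3$. The gradient of $P_1$ along the fiber at $\Sigma(x)$ therefore has norm at most $C\varepsilon$. But $\mu^{\rm fib}(P_1,\Sigma(x))\ge1/C$ by (5). For small $\varepsilon$, some $\gamma$ must then satisfy $(P_1\circ\gamma)''\le-1/C$, which implies $R''\le-1/C$. From
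$$\sigma'(t)\,t''=R''-\sigma''(t)(t')^2,\qquad0<\sigma'(t)\le1,$$
we obtain $t''\le-1/C$. On the other hand,
$$\beta p'(t)\,t''+\beta p''(t)(t')^2=(h\circ\tilde\gamma)''\ge-C\varepsilon(1+|t''|).$$
These inequalities are incompatible for small $\varepsilon$. No constant in (a)–(c) involves $f$, so part 2 follows. Universal exactness follows from (6) and the compactness of $\mathcal M$.

*Part 3.* If $x\in Z$, then $x$ minimizes $P$. So $x$ inherits each of the three properties from $\mathcal A(x)$. The converse follows from (6) for second-order stationary points, and from $\mathcal A(Z)=\mathcal M$ for global minimizers.

Finally, a local minimizer $x$ of $h$ locally minimizes $P$ on its fiber. This is impossible for $\|v\|>2$, by radial motion. The mapping $\Sigma$ is a homeomorphism from $\{\|v\|\le2\}$ onto a sublevel set of $P_1$, and on this domain $P$ is a strictly increasing function of $P_1\circ\Sigma$. Thus $\Sigma(x)$ locally minimizes $P_1$ on its fiber, and (5) gives $x\in Z$. Since $\mathcal A|_Z$ is open, $\mathcal A(x)$ is a local minimizer of OCP. ∎

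**Remark 1.** For $f\in C^3(\mathcal M)$, the function $h$ of Theorem 1 is bounded below and has globally Lipschitz gradient and Hessian. One evaluation of $h$ and its derivatives uses one evaluation of $f$ and its derivatives up to the same order. Hence every oracle complexity bound for finding $(\varepsilon,\sqrt\varepsilon)$-second-order stationary points in this Euclidean function class transfers to OCP, with $\varepsilon$ replaced by $\varepsilon/C_\beta^2$. The solver is unchanged, the initial point is arbitrary, and one may always take $\beta=1$.

**Remark 2.** Every homogeneous space $G/H$ of a compact connected Lie group satisfies $(\mathrm T_k)$ for some $k$. Indeed, a maximal torus surjects onto $\pi_1(G)$, and the image of $\pi_1(G)$ has finite index in $\pi_1(G/H)$. Theorem 1 thus applies to the components of real and complex spheres, oblique manifolds, Stiefel manifolds, Grassmann manifolds and their products.

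### 3.4 Pairs without coercivity

Giving up coercivity does not remove the topological obstruction. The last step of the following proof adapts the fork argument used for embeddings of trees [14]. See [15] for a related obstruction in the Heisenberg group.

**Theorem 2.** *If a Lipschitz smooth universally exact pair exists, then $\Gamma:=\pi_1(\mathcal M)$ has an abelian subgroup of finite index.*

*Proof.* Let $\widetilde{\mathcal A}:\mathbb R^N\to\widetilde{\mathcal M}$ be a lift of $\mathcal A$ to the universal cover.

*Step 1: bounded moves lift to bounded moves.* Suppose that $P(x_0)\le1$ and $d(\widetilde{\mathcal A}(x_0),y)\le2$. For $0<\varepsilon\le1$, let $x$ minimize
$$F_y(\widetilde{\mathcal A}(x))+P(x)+\varepsilon\sqrt{1+\|x-x_0\|^2}.$$
Comparison with $x_0$ gives $P(x)\le5$ and $\|x-x_0\|\le5/\varepsilon$. We claim that some $\varepsilon$, independent of $x_0$ and $y$, ensures $P(x)\le1$ and $d(\widetilde{\mathcal A}(x),y)\le1$.

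Otherwise, take counterexamples $x_i,y_i$ with $\varepsilon_i\to0$. Lemma 2, applied at $\widetilde{\mathcal A}(x_i)$, gives functions $f_i$ with $\mu(f_i\circ\mathcal A+P,x_i)\le\sqrt{\varepsilon_i}$. Along a subsequence, $\mathcal A(x_i)\to y_*$, and the Riemannian gradients and Hessians of $f_i$ at $\mathcal A(x_i)$ converge. Choose $f\in C_c^\infty(\mathbb R^n)$ having these limits as its gradient and Hessian at $y_*$.

By (1) and Lipschitz smoothness, $\mu(f\circ\mathcal A+P,x_i)\to0$. Hence $P(x_i)\to0$ and $\operatorname{grad}f(y_*)=0$. The latter gives $d(\widetilde{\mathcal A}(x_i),y_i)\to0$, a contradiction.

*Step 2: polynomial growth.* Fix $o\in\widetilde{\mathcal M}$ and a word length $|\cdot|$ on $\Gamma$. Put
$$Z_g:=\{x:P(x)\le1,\ d(\widetilde{\mathcal A}(x),go)\le1\}.$$
The orbit mapping $g\mapsto go$ is a quasi-isometry. Lemma 1 and iteration of Step 1 along geodesics show that every $Z_g$ is nonempty. The same iteration and the Lipschitz continuity of $\widetilde{\mathcal A}$ give
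$$\operatorname{dist}(x,Z_{g'})\le C|g^{-1}g'|,\qquad|g^{-1}g'|\le C(1+\|x-x'\|)\tag{7}$$
for $x\in Z_g$ and $x'\in Z_{g'}$.

All $Z_g$ with $|g|\le R$ meet a common ball of radius $O(R)$, and each unit cube meets boundedly many of them. So $\Gamma$ has polynomial growth. By Gromov's theorem [16], a finitely generated group of polynomial growth is virtually nilpotent. Thus $\Gamma$ has a torsion-free nilpotent subgroup $G$ of finite index.

*Step 3: $G$ is abelian.* Suppose not, and let $H=G/[G,[G,G]]$. Then $[H,H]$ is infinite, since otherwise $[G,G]$ would be finite. So some $z=[a,b]\in H$ is central and of infinite order. Its powers have word length comparable to the square root of the exponent [17]. Taking unions of the sets $Z_g$ over cosets, we obtain sets indexed by $H$ that again satisfy (7).

For $g\in H$, define
$$L(g):=\sup\{\operatorname{dist}(x,Z_{g'g}):g'\in H,\ x\in Z_{g'}\},\qquad\nu(g):=\lim_{R\to\infty}L(g^R)/R .$$
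The limit exists because $L$ is subadditive, and $\nu(g)\le C|g|$.

Fix a positive integer $K$. The constants $C$ below do not depend on it. For $|j|\le K$, put $g_j=a^Kb^j$ and $\nu_j=\nu(g_j)\le CK$. We have
$$\sum_{|j|<K}(K-|j|)(\nu_{j-1}+\nu_{j+1}-2\nu_j)=\nu_K+\nu_{-K}-2\nu_0\le CK,$$
and the weights sum to $K^2$. So some $j$ satisfies $\nu_{j-1}+\nu_{j+1}\le2\nu_j+C/K$.

Put $g=g_j$ and $e_\pm=g_{j\pm1}^Rg_{j\mp1}^R$. Both $e_+$ and $e_-$ lie in $g^{2R}\langle z\rangle$, and they differ by $z^{\pm2KR^2}$. Fix a sufficiently large $R$. From any $x_0\in Z_{g'}$, we can find $x_1\in Z_{g'g^{2R}}$ and $x_\pm\in Z_{g'g^{2R}e_\pm}$ with
$$\|x_1-x_0\|,\ \|x_\pm-x_1\|\le D:=R(2\nu_j+C/K).$$
By (7), $\|x_+-x_-\|\ge R\sqrt K/C$. For one of the two signs, $\|2x_1-x_0-x_\pm\|$ is at least half this distance. For that sign, the parallelogram identity gives
$$\|x_\pm-x_0\|^2\le4D^2-R^2K/C .$$

Repeat this move $i$ times. We arrive in $Z_{g'g^{4Ri}z^m}$ with $m=O(i)$. By (7), a further move of length $O(\sqrt i)$ reaches $Z_{g'g^{4Ri}}$. These bounds are uniform in the starting point, so letting $i\to\infty$ yields
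$$16R^2\nu_j^2\le4D^2-R^2K/C .$$
But $\nu_j\le CK$ implies $4D^2\le16R^2\nu_j^2+CR^2$. Therefore $K\le C$, which is false for large $K$. ∎

For example, a closed orientable surface of genus at least two admits no universally exact pair that is coercive or Lipschitz smooth.

## 4 Example: the Stiefel Manifold

Let $\mathcal S_{m,s}=\{X\in\mathbb R^{m\times s}:X^\top X=I_s\}$, with $1\le s\le m-2$. Let $e_1,\dots,e_m$ be the standard basis. For $b\in\operatorname{span}(e_{j+1},\dots,e_m)$, define the Householder reflection
$$H_j(b):=I_m-\frac{2(e_j+b)(e_j+b)^\top}{1+\|b\|^2}.$$
The variable $x$ consists of two such vectors $b_j,b_j'$ for each $j\le s$. Set
$$\begin{aligned}\mathcal A(x)&:=H_1(b_1)H_1(b_1')\cdots H_s(b_s)H_s(b_s')\,[e_1,\dots,e_s],\\ P(x)&:=\sum_{j=1}^s\phi\big(\|b_j\|^2+\|b_j'\|^2\big),\end{aligned}\tag{8}$$
where $\phi(t)=0$ for $t\le2$ and $\phi(t)=(t-2)^3/t^2$ for $t>2$.

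This pair has $2\dim\mathcal S_{m,s}$ variables. Its evaluation takes $O(ms^2)$ arithmetic operations and no matrix inversion or factorization. It is coercive, $\mathcal A$ has bounded derivatives of every order, and $P$ has globally Lipschitz gradient and Hessian.

Doubling the parameters to obtain a submersion also appears in [11]. The new point is that the penalty creates no spurious solution. The mechanism is the classical instability of a geodesic beyond a conjugate point.

**Theorem 3.** *The pair (8) is universally exact, and $\mathcal A(\{P=0\})=\mathcal S_{m,s}$. For every $C^2$ objective and every $\beta>0$, the second-order stationary points of $h$ are exactly the points with $P(x)=0$ and $\mathcal A(x)\in S_f$.*

*Proof.* Let $\mathbb S_j$ be the unit sphere of $\operatorname{span}(e_j,\dots,e_m)$. It has dimension at least two. Put
$$\xi_j:=-H_j(b_j)e_j=\frac{(1-\|b_j\|^2)e_j+2b_j}{1+\|b_j\|^2},\qquad y_j:=H_j(b_j)H_j(b_j')e_j .$$
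By stereographic projection, $(b_j,b_j')\mapsto(\xi_j,y_j)$ is a diffeomorphism onto $\{(\xi,y)\in\mathbb S_j\times\mathbb S_j:\xi\ne-e_j,\ \xi\ne-y\}$. Let $\alpha$ and $\alpha'$ be the angles from $\xi_j$ to $e_j$ and to $y_j$. Then
$$R_j:=\|b_j\|^2+\|b_j'\|^2=\tan^2(\alpha/2)+\tan^2(\alpha'/2).\tag{9}$$

Let $Q_{j-1}$ be the product of the first $2(j-1)$ reflections. The $j$-th column of $X=\mathcal A(x)$ is $Q_{j-1}y_j$. Thus $x$ is recovered smoothly, column by column, from $(X,\xi_1,\dots,\xi_s)$, and these data range over an open subset of $\mathcal S_{m,s}\times\prod_j\mathbb S_j$.

Consequently, $\mathcal A$ is a submersion and the $\xi_j$ parametrize its fibers. Here $y_j$ depends only on $X,\xi_1,\dots,\xi_{j-1}$. Given any $X$, successively choose $\xi_j$ as the midpoint of a shortest arc from $e_j$ to $y_j$. Then $R_j\le2$ for all $j$, so $X\in\mathcal A(\{P=0\})$.

Suppose that $x$ is second-order stationary for $h$ and that $P(x)>0$. Let $j$ be the largest index with $R_j>2$. Vary $\xi_j$, keeping $X$ and the other $\xi_i$ fixed. The objective and the penalty terms with index below $j$ remain constant. The terms with index above $j$ have zero first and second derivatives at $x$. Since $\phi'(R_j)>0$, the point $\xi_j$ is second-order stationary for (9) on $\mathbb S_j$.

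The gradients of the two summands in (9) therefore cancel. The derivative of $\tan^2(\alpha/2)$ is strictly increasing on $[0,\pi)$, so $\alpha=\alpha'$. Since $R_j>2$, we have $\alpha>\pi/2$. The cancellation also shows that $e_j,\xi_j,y_j$ lie in a two-dimensional subspace.

Choose $e\in\mathbb S_j$ orthogonal to this subspace. Along the geodesic $\xi_j\cos t+e\sin t$,
$$R_j(t)=2\,\frac{1-\cos\alpha\cos t}{1+\cos\alpha\cos t},\qquad R_j''(0)=\frac{4\cos\alpha}{(1+\cos\alpha)^2}<0 .$$
This contradiction proves $P(x)=0$.

On $\{P=0\}$, the gradient and Hessian of $P$ vanish. Since $\mathcal A$ is a submersion, (1) gives the stated equivalence. Universal exactness follows by coercivity. ∎

**Remark 3.** For polynomial $f$, the function $h$ defined by (8) is coercive and semialgebraic, with Lipschitz gradient. Gradient descent with a sufficiently small constant step therefore converges [18], and avoids strict saddle points from almost every initial point [19]. By Theorem 3, the matrices $\mathcal A(x_i)$ then converge to a second-order stationary point of OCP, for every $\beta>0$.

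## 5 Conclusion

For compact manifolds and coercive penalties, the fundamental group decides whether constraint dissolving can be made global and free of a penalty threshold. When the group is finite, three additional variables give a reduction to unconstrained optimization that loses only a constant in second-order stationarity. When it is infinite, no number of additional variables suffices, although periodic variables restore the reduction for homogeneous spaces of compact Lie groups.

Theorem 1 is an existence result, and we give no bound on $J$ or $C_\beta$ in terms of the dimension. The pair (8) is inexpensive to evaluate, but we have proved only its exactness and not the estimate (6). Finding a pair that is both inexpensive and satisfies (6) with a moderate constant remains open.
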